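# Which scale invariant Bayesian estimators are admissible in linear inverse problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inversion method is often required to commute with the gain of the instrument and to ignore an additive background. We determine, up to closure, all estimators with these two properties that are admissible for quadratic cost under Gaussian noise of unknown level $\sigma$. For a background of dimension $d\ge1$, they are the estimators that are Bayesian simultaneously for all the priors $\sigma^{-q-1}d\sigma$, $0\le q\le d$, each combined with a suitable law for the ratio of the object to $\sigma$. This forces the evidence to have no zero in a complex tube domain. The same absence of zeros characterizes the limits of estimators that are exactly scale invariant although they come from one fixed proper prior. The data must be redundant, but no symmetry or regularity is assumed.

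It follows that, with $m$ measurements, the usual Bernoulli–Gaussian and $g$-prior model averaging estimators are inadmissible for every such design once $m-d\ge7$. So is the usual estimator built on any fixed non-Gaussian law when $m-d$ is large. In the other direction, we construct an explicit admissible invariant estimator from every symmetric log-concave law and from every mixture of centered Gaussians.

## 1. Introduction

Once discretized, many problems of signal and image reconstruction take the form
$$y=Ax+y_0+\sigma Z .\tag{1}$$
Here $y\in\mathbb R^m$ is the data, $x\in\mathbb R^p$ is the object, $Z$ is a standard Gaussian vector and $\sigma>0$ is unknown. The background $y_0$ is an unknown element of a known subspace $V$ of dimension $d$. Some instances are:

- **Image restoration:** $A$ is a convolution and $y_0$ is the dark level of the detector.
- **Tomography and spectroscopy:** $y_0$ is an offset on each projection, or a polynomial baseline.
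- **Linear regression:** $y_0$ is the intercept.

We assume that $Ax\notin V$ for $x\ne0$, and that $m>p+d$. If the original operator has a kernel, $x$ stands for the part of the object that the data see.

Mohammad-Djafari and Idier [1] argued that an estimator need not be linear but should be *scale invariant*: $\hat x(ky)=k\hat x(y)$ for $k>0$. They listed the separable maximum entropy priors that give this property when the hyperparameters follow the scale of the data. Markov priors were treated in [2]. Invariance to gain and offset is now also built into learned methods [3, 4], and in noiseless worst-case recovery scale invariance costs at most a factor of two [5].

We call an estimator *invariant* if it is scale invariant and is unchanged when an element of $V$ is added to $y$. An estimator is *admissible* if no other has a risk that is nowhere larger and somewhere smaller. The works above supply many invariant estimators, and they lead to the following question.

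> Which invariant estimators are admissible, and which of them can be obtained from a single proper prior, with no hyperparameter to rescale?

When $\sigma$ is known, admissible estimators are generalized Bayes [6, 7], and every proper prior gives an admissible estimator. When $\sigma$ is unknown, admissibility of invariant estimators is a long-standing problem [8]. The closest results are those of Maruyama and Strawderman [8–10], who settled it for a family of spherically symmetric hierarchical priors with $d=0$. Their treatment of regression discards the intercept coordinate. Stein [11] showed, however, that an observation with unknown mean carries usable information on $\sigma$, and this has been used to improve particular shrinkage rules [12]. We know of no characterization for $d\ge1$.

Section 2 describes the Bayesian approach through the evidence. Section 3 answers both parts of the question, up to closure, and applies the answer to standard priors. Section 4 gives an explicit admissible method. The longest construction is in the appendix. We use Stein's necessary condition for admissibility [13] and Blyth's sufficient one [14]. The principle that a function has no zeros in a tube when enough of its powers are Laplace transforms appears, in another context, in Scott and Sokal [15].

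## 2. General Bayesian approach

Put $N=m-d$. Let $y'$ be the projection of $y$ on $V^\perp$, and $t=|y'|^2$. Let $z\in\mathbb R^p$ be the components of $y'$ along an orthonormal basis of the projected range of $A$. Let $w\in\mathbb R^d$ be the components of $y$ along an orthonormal basis of $V$. Then
$$w\sim\mathcal N(\mu,\sigma^2I),\qquad z\sim\mathcal N(\theta,\sigma^2I),\qquad t-|z|^2\sim\sigma^2\chi^2_{N-p}$$
are independent and sufficient, and $\theta$ is an invertible linear function of $x$.

We estimate $\theta$ with the cost $\|\delta-\theta\|^2/\sigma^2$, where $\|\cdot\|$ is any Euclidean norm, and we write $R$ for the risk. The factor $\sigma^{-2}$ does not affect admissibility. Estimators equal almost everywhere are identified. We use the notation
$$r=1/\sigma,\qquad \xi=\theta/\sigma,\qquad \zeta=\mu/\sigma,$$
$$\mathcal D=\{(z,t)\in\mathbb R^{p+1}:t>|z|^2\},\qquad \Omega=\mathcal D+i\mathbb R^{p+1}.$$
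The product $z\cdot\xi$ is bilinear for complex vectors. Limits of estimators are locally uniform on $\mathcal D$.

The risk of a scale invariant estimator depends only on $(\zeta,\xi)$. In polar coordinates, its second moment at $\sigma=1$ is the integral of $\|\delta(e)\|^2$ over the unit sphere, with a weight proportional to $\int_0^\infty r^{m+1}e^{-|re-\mathrm Ey|^2/2}dr$. Hence the risk is either infinite everywhere or satisfies
$$R\le C(1+|\zeta|+|\xi|)^{m+1}.\tag{2}$$
For an invariant estimator we may put $\zeta=0$.

The Bayesian procedure has three steps.

- Give $\mu$ the flat prior, which removes $w$, and give $(\xi,\sigma)$ a prior $\Pi$.

- Compute the *evidence*, which is $(2\pi)^{N/2}$ times the marginal density of $y'$:
$$M_\Pi(z,t)=\int e^{rz\cdot\xi-r^2t/2}\,r^Ne^{-|\xi|^2/2}\,d\Pi .\tag{3}$$
We require it to be finite on $\mathcal D$. It is the Laplace transform of a positive measure in the variables $(a,b)=(r\xi,r^2)$. It is therefore log-convex on $\mathcal D$ and holomorphic on $\Omega$.

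- Minimize the posterior cost. With $M=M_\Pi$ this gives the standard formula (see, for example, [16])
$$\delta_M=-\frac{\nabla_zM}{2\,\partial_tM}.\tag{4}$$

If $\Pi$ is a probability, we call this estimator *proper Bayes*. Its Bayes risk is finite, because the estimator $z$ has constant risk.

Formula (4) is unchanged when $M$ is replaced by a function of $M$. Very different priors can thus give the same estimator, and all our results rest on this freedom.

The priors of [1] keep the law $\pi$ of $\xi$ fixed when the scale changes. We call $\pi$ the *shape*, allow it to be improper, and put $\nu=e^{-|\xi|^2/2}\pi$. Integrating the scale with the prior $\sigma^{N-j-1}d\sigma$, $j>0$, gives the *evidence of exponent $j$* and its estimator:
$$M_j[\nu](z,t)=\iint e^{rz\cdot\xi-r^2t/2}r^{j-1}dr\,d\nu,\qquad
\delta_{j,\pi}=\frac{\iint \xi\,e^{rz\cdot\xi-r^2t/2}r^{j}\,dr\,d\nu}{\iint e^{rz\cdot\xi-r^2t/2}r^{j+1}dr\,d\nu}.\tag{5}$$
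These estimators are invariant. We denote by $\mathcal B_j$ the set of all of them for a given $j$. Under the Jeffreys prior $d\sigma/\sigma$, the Bayes estimator has $j=N$ and the ordinary posterior mean has $j=N-2$.

In the Gaussian case $\pi=\mathcal N(0,S)$, put $L=S(I+S)^{-1}$. Then
$$M_j[\nu]\propto(t-z\cdot Lz)^{-j/2},\qquad \delta_{j,\pi}=Lz .\tag{6}$$
This linear estimator belongs to every $\mathcal B_j$.

In general $M=M_j[\nu]$ satisfies $M(kz,k^2t)=k^{-j}M(z,t)$, so that
$$z\cdot\nabla_zM+2t\,\partial_tM=-jM .\tag{7}$$
Combining this with (4), we find that $\delta=\delta_M$ satisfies $z\cdot\delta<t$ and
$$\nabla_z\log M=\frac{j\,\delta}{t-z\cdot\delta},\qquad \partial_t\log M=-\frac{j}{2(t-z\cdot\delta)}.\tag{8}$$
The function $u=(M/M(0,1))^{-1/j}$ therefore depends only on $\delta$. We call it the *gauge* of $\delta$. The estimator also belongs to $\mathcal B_{j'}$ exactly when $u^{-j'}$ is an evidence of exponent $j'$.

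**Lemma 1.** *Let $M_i$ be evidences of exponents $j_i\to j>0$, with $M_i(0,1)=1$. Suppose that the gradients of $\log M_i$ converge almost everywhere on $\mathcal D$. Then a subsequence converges, locally uniformly on $\Omega$, to an evidence of exponent $j$.*

**Proof.** If the gradients of convex functions are bounded at the vertices of a simplex, they are locally bounded inside it. So the $M_i$ are locally bounded on $\mathcal D$, and hence on $\Omega$.

Write $M_i(z,1)=\int h_{j_i}(z\cdot\xi)\,d\nu_i$, where $h_j(s)=\int_0^\infty r^{j-1}e^{rs-r^2/2}dr$. The bounds at $z=0$ and at the points $\pm\frac12$ on each axis show that the $\nu_i$ are bounded and tight. Let $\nu$ be a weak limit point. For $\lambda>1$ we have $h_j(s)/h_j(\lambda s)\to0$ as $s\to+\infty$. The bound at $\lambda z$, with $\lambda|z|<1$, thus gives uniform integrability at $z$. Hence $M_i\to M_j[\nu]$ on $\mathcal D$ along a subsequence, and Vitali's theorem concludes. ∎

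**Lemma 2.** *Let $F>0$ on a convex open set $U$. If $F$ and $F^k$ extend holomorphically to the tube over $U$ for some $k\in\mathbb C\setminus\mathbb Q$, then the extension of $F$ has no zero.*

**Proof.** The two extensions $F_1,F_2$ satisfy $F_1\,dF_2=kF_2\,dF_1$ on the tube. Through a zero of $F_1$, take a complex line on which neither vanishes identically. Comparing residues of logarithmic derivatives gives $\operatorname{ord}F_2=k\operatorname{ord}F_1$, so $k$ would be rational. ∎

## 3. Scale invariant Bayesian estimators

One might expect every reasonable shape, combined with the Jeffreys prior, to give an admissible estimator. In the presence of a background, much more is needed.

**Theorem 1.** *Let $d\ge1$ and*
$$\mathcal C=\bigcap_{m-d\le j\le m}\mathcal B_j .$$

*(a) An invariant estimator that is not in $\mathcal C$ is inadmissible. It is even dominated by a scale invariant estimator.*

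*(b) Every member of $\mathcal C$ is a limit of invariant estimators that are proper Bayes and admissible among all estimators.*

*Consequently, among the estimators satisfying $z\cdot\delta<t$, the closure of the set of admissible invariant estimators is exactly $\mathcal C$.*

**Proof of (a).** Let $\delta$ be invariant and not dominated by any scale invariant estimator. Its risk is finite, since otherwise $z$ dominates it. It is a function of $(z,t)$, since otherwise averaging over orthogonal transformations of the residual improves it.

*Step 1: priors for which $\delta$ is almost optimal.* This is Stein's condition [13], which we prove in the form needed here. For a finitely supported positive measure $P$ on the points $\vartheta=(\zeta,\xi)$, put
$$\Delta(P)=\int R(\vartheta,\delta)\,dP-\inf_{\delta'}\int R(\vartheta,\delta')\,dP,$$
where $\delta'$ runs over the scale invariant functions of $(w,z,t)$. We claim that there are $P_i$ with $P_i(\{0\})=1$ and $\Delta(P_i)\to0$.

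Suppose instead that $\Delta(P)\ge2\varepsilon P(\{0\})$ for all $P$ and some $\varepsilon>0$. For a finite set $S\ni0$ and $\eta>0$, consider the set of $\delta'$ such that
$$R(0,\delta')\le R(0,\delta)-\varepsilon,\qquad R(\vartheta,\delta')\le R(\vartheta,\delta)+\eta\quad(\vartheta\in S\setminus\{0\}).$$
If it were empty, separation in $\mathbb R^S$ would give a nonzero $P\ge0$ with $\Delta(P)\le\varepsilon P(\{0\})-\eta P(S\setminus\{0\})$, which is impossible.

These sets are convex and bounded in $L^2$ of the law at $\vartheta=0$, $\sigma=1$, and they are closed by Fatou's lemma. They are thus weakly compact, and they have the finite intersection property. A common element dominates $\delta$. This contradiction proves the claim.

*Step 2: the background produces an interval of exponents.* Define
$$F_i(w,z,t)=\iint e^{-|rw-\zeta|^2/2}\,e^{rz\cdot\xi-r^2t/2-|\xi|^2/2}\,r^{m-1}dr\,dP_i,$$
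$$H_i=-2\partial_tF_i,\qquad \Delta_i(z,t)=\int\frac{|\nabla_zF_i-\delta H_i|^2}{H_i}\,dw .$$
In the risk integral, write the data as $(rw,rz,r^2)$ with $|z|<1$, and complete the square. The optimal $\delta'$ is $\nabla_zF_i/H_i$, and
$$\Delta(P_i)\ge c\int_{|z|<1}\Delta_i(z,1)\,(1-|z|^2)^{(N-p)/2-1}dz .$$
By homogeneity, $\Delta_i\to0$ in measure on compact subsets of $\mathcal D$.

Fix $q\in[0,d)$, and put $\beta=d-q$, $j=N+q$ and
$$M_i(z,t)=\int F_i(w,z,t)\,|w|^{-q}dw .$$
We have
$$\int e^{-|rw-\zeta|^2/2}|w|^{-q}dw=r^{-\beta}\int e^{-|v-\zeta|^2/2}|v|^{-q}dv .\tag{9}$$
Hence $M_i$ is an evidence of exponent $j$. Because of the atom of $P_i$ at $0$, it satisfies $M_i\ge c\,t^{-j/2}$.

Write $M_i=\int e^{z\cdot a-tb/2}d\Lambda_i(a,b)$. Let $M_i^{(l)}$ be the same integral with the extra factor $(1+|a|_1+b)^l$.

The part $|w|<\varepsilon$ contributes to (9) a fraction at most $C(\varepsilon r)^\beta$, uniformly in $\zeta$. Indeed, the mean of $e^{v\cdot\zeta}$ over a centered sphere increases with its radius, so this fraction is largest at $\zeta=0$. On $|w|\ge\varepsilon$ we use the Cauchy–Schwarz inequality. With $l=d+1$ we obtain, for every $\varepsilon>0$,
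$$|\nabla_zM_i+2\delta\,\partial_tM_i|\le\big(\varepsilon^{-q}\Delta_i\,M_i^{(l)}\big)^{1/2}+C\varepsilon^\beta(1+|\delta|)M_i^{(l)} .\tag{10}$$

*Step 3: a bound on the moments.* For every $\kappa>0$, the functions
$$X_i=M_i^{(l)}/M_i^{1+\kappa}$$
are bounded in measure on compact subsets of $\mathcal D$.

To see this, split $M_i^{(n)}$ according to the orthant containing $a$. Each piece $G$ is monotone in each variable. For any $\kappa'>0$, the integral of $|\partial G|(1+G)^{-1-\kappa'}$ along a coordinate segment is therefore at most $1/\kappa'$. Summing over pieces and coordinates shows that
$$\frac{1+M_i^{(n+1)}}{(1+M_i^{(n)})^{1+\kappa'}}$$
is bounded in $L^1_{\rm loc}$, uniformly in $i$. Iterate this $l$ times with $(1+\kappa')^l\le1+\kappa$, and use the lower bound on $M_i$.

*Step 4: passage to the limit.* Take $\kappa=\beta/d$, and take $\varepsilon=\varepsilon_0M_i^{-1/d}$ in (10). After division by $M_i$, all powers of $M_i$ cancel:
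$$|\nabla_z\log M_i+2\delta\,\partial_t\log M_i|\le(\varepsilon_0^{-q}\Delta_iX_i)^{1/2}+C\varepsilon_0^\beta(1+|\delta|)X_i .$$
Letting $i\to\infty$ and then $\varepsilon_0\to0$, the left side tends to zero locally in measure. It does so almost everywhere along a subsequence. By (7),
$$-2\,\partial_t\log M_i\cdot(t-z\cdot\delta)\to j .$$
Hence $t-z\cdot\delta>0$ almost everywhere, and the gradients of $\log M_i$ converge to the right sides of (8). Lemma 1 gives $\delta\in\mathcal B_j$.

This holds for $N\le j<m$. The endpoint $j=m$ follows from Lemma 1 applied to the powers of the gauge. ∎

For the converse we need a condition under which the background cannot be exploited.

**Lemma 3.** *Let $\delta$ be the Bayes estimator of a probability $\Pi$ such that $\int\sigma^dR(\cdot,\delta)\,d\Pi<\infty$. Then $\delta$ is admissible among all estimators in model (1).*

**Proof.** Given $(\theta,\sigma)$, give $\mu$ the measure
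$$(2\pi)^{d/2}\max(T,\sigma)^d\;\mathcal N\big(0,(T^2-\sigma^2)_+I\big).$$
Call the resulting joint prior $\Pi_T$. The density of $w$ given $(\theta,\sigma)$ is then
$$e^{-|w|^2/(2\max(T,\sigma)^2)}\ge e^{-|w|^2/(2T^2)} .$$
The right side does not depend on the parameters, and $\delta$ is optimal for $\Pi$ at each fixed $w$. So every estimator has $\Pi_T$-risk at least $(2\pi)^{d/2}T^d\int R(\cdot,\delta)d\Pi$. Its gain over $\delta$ is thus at most
$$(2\pi)^{d/2}\int_{\sigma>T}\sigma^dR(\cdot,\delta)\,d\Pi,$$
which tends to $0$ as $T\to\infty$.

If $\delta'$ dominated $\delta$, then $(\delta+\delta')/2$ would be strictly better wherever the risk of $\delta$ is finite. The density given to $\mu$ tends to $1$. By Fatou's lemma, the gain of this average would stay bounded away from zero, a contradiction. ∎

**Proof of Theorem 1(b).** Let $\delta\in\mathcal C$ have gauge $u$. Choose $j\in[N,m]$ with $j/N$ irrational. By Lemma 2, $u^{-N}$ has no zero in $\Omega$.

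The proposition in the appendix then gives scale invariant proper Bayes estimators converging to $\delta$. Their priors satisfy $\int\sigma^d(1+|\xi|)^ld\Pi<\infty$ for all $l$. By (2) and Lemma 3 they are admissible.

The last assertion of the theorem follows because, by (8) and Lemma 1, each $\mathcal B_j$ is closed among the estimators with $z\cdot\delta<t$. ∎

The second part of the question has an answer of the same kind, and it needs no background.

**Theorem 2.** *Let $d\ge0$ and let $\delta$ satisfy $z\cdot\delta<t$. Then $\delta$ is a limit of exactly scale invariant proper Bayes estimators if and only if $\delta=\delta_M$ for an evidence $M$ of exponent $N$ that has no zero in $\Omega$.*

**Proof.** Sufficiency is the proposition of the appendix, with the interval reduced to the point $N$.

For necessity, let $\Pi$ be a probability whose estimator $\delta$ is scale invariant. For $\operatorname{Re}j=N$, a change of variable gives
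$$\int_0^\infty M_\Pi(kz,k^2t)\,k^{j-1}dk=M_j[\nu_j](z,t),\qquad \nu_j(d\xi)=e^{-|\xi|^2/2}\int\sigma^{j-N}\,\Pi(d\xi,d\sigma).\tag{11}$$
Since $|\nu_j|\le\nu_N$, these functions are holomorphic on $\Omega$.

By scale invariance, each function $M_\Pi(kz,k^2t)$ solves the linear equation $\nabla_zM=-2\delta\,\partial_tM$. So does $M_j[\nu_j]$. Taking $j=N$ shows that $\delta\in\mathcal B_N$. If $u$ is its gauge, (7) gives $M_j[\nu_j]=c(j)u^{-j}$ on $\mathcal D$, with $c$ continuous and $c(N)>0$.

Choose a nonreal $j$ with $c(j)\ne0$. Lemma 2 shows that $u^{-N}$ has no zero in $\Omega$. This property passes to limits by Lemma 1 and Hurwitz's theorem. ∎

The mechanism differs from that of [1], where the whole posterior law is carried along by a change of scale. Here the prior is fixed and the posterior is not scale invariant, but the estimator is.

By Theorem 1 and Lemma 2, when $d\ge1$, **a single zero of $M_j[\nu]$ in $\Omega$ makes $\delta_{j,\pi}$ inadmissible.** The following special cases, all with $d\ge1$, show how restrictive this is.

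**Sparse laws.** Choose a subset of the coordinates of $x$ at random. Give $x/\sigma$ a centered nondegenerate Gaussian law on this subset, and set the other coordinates to zero. Suppose that the empty set and some singleton have positive probability. This covers Bernoulli–Gaussian priors and model averaging with Zellner's $g$-prior for fixed $g$ [17].

**Corollary 1.** *For such a shape, $\delta_{j,\pi}$ is inadmissible for every $j>4$, whatever the matrix $A$ and the hyperparameters. In particular, the posterior mean under the Jeffreys prior is inadmissible when $m-d\ge7$.*

**Proof.** By (6), the evidence is $M=\sum_Sc_S(t-z\cdot L_Sz)^{-j/2}$. The range of $L_S$ is spanned by the projected columns of $A$ with index in $S$.

Let $e$ be the unit vector along the column of the given singleton, for which $L_S=\lambda ee^{\mathsf T}$ with $0<\lambda<1$. Choose a real vector $\eta$ orthogonal to $e$ and to no other column, with $\eta=0$ if $p=1$. For real $\tau,t$ with $t>\tau^2$, as $s\to\infty$,
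$$M(\tau e+is\eta,t)\to M_0(\tau,t)=c_0t^{-j/2}+c_1(t-\lambda\tau^2)^{-j/2},\qquad c_0,c_1>0 .$$

Suppose that the estimator is admissible. Then $M$ has no zero in $\Omega$, and $M^k$ is the Laplace transform of a positive measure $\Lambda_k$ for all $k$ in an interval. Along the path above, $M^k$ tends to $M_0^k$ times a number of modulus one. Its mean over $s$ tends to
$$\int_{\eta\cdot a=0}e^{\tau e\cdot a-tb/2}d\Lambda_k\ge0 .$$
So this integral equals $M_0^k$.

The Laplace transform of a positive measure is singular at its abscissa of convergence (Landau's theorem [18]). Applied in $t$, this shows that the integral converges for all $t>\lambda\tau^2$. By Lemma 2, $M_0$ has no zero in the tube $\operatorname{Re}t>\lambda(\operatorname{Re}\tau)^2$.

Now put $\omega=1-(c_1/c_0)^{2/j}e^{2\pi i/j}$. Since $j>4$, we have $\operatorname{Re}\omega<1$, that is, $|1/\omega-\frac12|>\frac12$. Take $\lambda\tau^2=e^{i\psi}$ and $t=e^{i\psi}/\omega$. Then
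$$\operatorname{Re}t-\lambda(\operatorname{Re}\tau)^2=\operatorname{Re}\big[(1/\omega-\tfrac12)e^{i\psi}\big]-\tfrac12,$$
which is positive for a suitable $\psi$. At this point the two terms of $M_0$ cancel, a contradiction. ∎

**Symmetric unimodal laws.** Let $\pi$ be a probability and normalize $\nu$ to have mass one. Consider the condition
$$\int e^{v\cdot\xi}d\nu\le e^{|v|^2/2}\qquad\text{for all }v\in\mathbb R^p .\tag{12}$$
It says that the density of $\pi*\mathcal N(0,I)$ is largest at the origin. It holds for symmetric log-concave laws and for mixtures of centered Gaussians. It therefore holds, for every $A$, for the symmetric generalized Gaussian priors of [1].

**Corollary 2.** *Let $\pi$ be symmetric and satisfy (12). Let $W=e\cdot\xi$, where $|e|=1$ and $\xi\sim\nu$. If the fourth cumulant of $W$ satisfies $|\kappa_4(W)|>46/(j+2)$, then $\delta_{j,\pi}$ is inadmissible.*

**Proof.** Let $Y\sim\chi_j$ be independent of $W$. For $|\tau|<1$, define
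$$G(\tau^2)=\frac{M_j[\nu](\tau e,1)}{M_j[\nu](0,1)}=\mathrm E\,e^{\tau YW}.$$
By (12),
$$|G(\tau^2)|\le(1-(\operatorname{Re}\tau)^2)^{-j/2}\le(2/|1-\tau^2|)^j .$$
If the estimator is admissible, $G$ has no zero in the unit disc. The function $j\log2-j\log(1-\omega)-\log G(\omega)$ is then holomorphic there, with nonnegative real part. Carathéodory's bound on its coefficient of $\omega^2$ gives
$$|\,j/2-\kappa_4(YW)/24\,|\le2j\log2 .$$
Now $\kappa_4(YW)=j(j+2)\kappa_4(W)+6j(\mathrm EW^2)^2$ and $\mathrm EW^2\le1$. Hence $(j+2)|\kappa_4(W)|\le12+48\log2<46$. ∎

This bound does not involve $p$. For example, take the Bayesian lasso with orthonormal projected columns and unit rate. Along a coordinate, $W$ has density proportional to $e^{-s^2/2-|s|}$, and $\kappa_4(W)\approx0.173$. The estimator is inadmissible for $j\ge270$.

**Arbitrary laws.** The Gamma and entropic priors of [1] are not symmetric, but the next statement covers them.

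**Corollary 3.** *If $\pi$ is a fixed probability that is not a (possibly degenerate) Gaussian, then $\delta_{j,\pi}$ is inadmissible for all large $j$.*

**Proof.** With $Y\sim\chi_j$, the normalized evidence at $(z/\sqrt j,1)$ is $\mathrm E\exp(Yz\cdot\xi/\sqrt j)$. Since $\pi$ is finite, $\mathrm Ee^{v\cdot\xi}\le Ce^{|v|^2/2}$ for real $v$. These functions thus converge to $\mathrm Ee^{z\cdot\xi}$, locally uniformly on $\mathbb C^p$.

If admissibility held for arbitrarily large $j$, the limit would have no zero, by Hurwitz's theorem. It has order at most two, so by Hadamard's theorem it would be the exponential of a quadratic on every line. Then $\nu$, and hence $\pi$, would be Gaussian. ∎

## 4. Proposed method

The shapes excluded above can still be used, provided the law of the scale is changed. The procedure is the following.

- Choose a probability $\pi$ satisfying (12), for instance a generalized Gaussian or a Bernoulli–Gaussian law.

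- Choose a *negative* exponent $j\in(-1,0)$. The evidence in (5) is then infinite, but both integrals defining $\delta_{j,\pi}$ converge.

- Use $\delta_{j,\pi}$. For a finite mixture of centered Gaussians, with $\nu=\sum_Sc_S\,\mathcal N(0,L_S)$, it is
$$\delta_{j,\pi}(z,t)=\frac{\sum_Sc_S\,(t-z\cdot L_Sz)^{-1-j/2}\,L_Sz}{\sum_Sc_S\,(t-z\cdot L_Sz)^{-1-j/2}} .$$

**Theorem 3.** *This estimator is invariant, proper Bayes and admissible among all estimators, for every $d\ge0$. It is linear only if $\pi$ is Gaussian.*

**Proof.** With $\nu$ of mass one, put
$$\Psi(z,t)=\iint\big(1-e^{rz\cdot\xi-r^2t/2}\big)\,r^{j-1}dr\,d\nu .$$
Let $\varphi$ be the density of $\pi*\mathcal N(0,I)$. The integral over $\xi$ equals
$$1-e^{-r^2(t-|z|^2)/2}\,\varphi(rz)/\varphi(0).$$
On bounded subsets of $\overline{\mathcal D}$ it lies in $[0,\min(1,Cr)]$, by (12). For $(z,t)\ne0$ it tends to $1$ as $r\to\infty$. Thus $\Psi$ is continuous and positive on $\overline{\mathcal D}\setminus\{0\}$. By homogeneity, $\Psi\ge c\,t^{|j|/2}$.

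Let $(r_i,\xi_i)$ be a Poisson process with intensity $r^{j-1}dr\,d\nu$. Since $-1<j<0$, the sums
$$a=\sum_ir_i\xi_i,\qquad b=\sum_ir_i^2$$
converge absolutely, and $b>0$. The exponential formula for Poisson processes [19] gives $\mathrm E\,e^{z\cdot a-tb/2}=e^{-\Psi(z,t)}$.

Let $\Pi$ be the law of $(\theta,\sigma)=(a/b,\,b^{-1/2})$, weighted by $b^{-N/2}e^{|a|^2/(2b)}$. By (3), its evidence is $e^{-\Psi}$. By (4), its estimator is $\delta_{j,\pi}$.

The marginal density of $y'$ is at most $Ce^{-c|y'|^{|j|}}$. So $\Pi$ has finite mass, which we normalize, and $\theta$ and $\sigma$ have moments of all positive orders. Separating $\sigma\le1$ from $\sigma>1$ and using (2), we get
$$\int\sigma^dR\,d\Pi\le\int R\,d\Pi+C\int\sigma^d(\sigma+|\theta|)^{m+1}d\Pi<\infty .$$
Lemma 3 gives admissibility.

Finally, suppose $\delta_{j,\pi}=Lz$. The equations (8), which hold for $\Psi$, give $\Psi\propto(t-z\cdot Lz)^{-j/2}$. Expanding at $z=0$ shows that $\nu$ has Gaussian moments, so $\nu$ and $\pi$ are Gaussian. ∎

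## 5. Conclusions

With an unknown noise level and a background of dimension $d\ge1$, an admissible invariant estimator must be Bayesian for a whole interval of scale priors, of length $d$. Up to closure, this condition is also sufficient. It implies that the evidence has no complex zeros in the tube. That property in turn describes the limits of scale invariant estimators obtained from fixed proper priors. The condition excludes standard sparse and non-Gaussian methods, while leaving an infinite-dimensional family of nonlinear admissible ones.

The results have three limits. As in the case of known variance, the characterization is that of a closure: least squares belongs to $\mathcal C$ and is inadmissible for $p\ge3$. The proof of Theorem 1(a) gives neither an explicit dominating estimator nor the size of its gain. Finally, admissibility of the method of Section 4 does not mean that it dominates the usual estimator with the same shape.

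## Appendix: General case

**Proposition.** *Let $d\ge0$ and $J=[N,N+d]$. Let $\delta\in\mathcal B_j$ for all $j\in J$, with gauge $u$, and suppose that $u^{-N}$ has no zero in $\Omega$. Then $\delta$ is a limit of scale invariant Bayes estimators of probabilities $\Pi$ such that $\int\sigma^d(1+|\xi|)^ld\Pi<\infty$ for all $l$.*

The idea is to invert the Mellin transform (11). We first perturb $u$ so that its complex powers have shapes that we can control. We then multiply them by a function of $j$ that makes the inverse transform positive. The latter step uses the following lemma. We write $\gamma_c$ for the centered Gaussian density with covariance $cI$.

**Lemma 4.** *Let $0<\alpha_0<\alpha<\beta<\beta_0$. Let $G$ be holomorphic for $\operatorname{Re}j>0$ and real on the real axis. Suppose that $G\ge1/C$ on $[\alpha_0,\beta_0]$, and that $|G(j)|\le Ce^{C|\operatorname{Im}j|}$ for $\alpha_0/2\le\operatorname{Re}j\le2\beta_0$. For $T$ large enough, depending only on these constants, there is a function $Q>0$ such that*
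$$\int e^{jv}Q(v)\,dv=c_T(j)\,G(j),\qquad c_T(j)=\frac{e^{Tj^2/2}}{(j-\alpha)(\beta-j)},\qquad \alpha<\operatorname{Re}j<\beta .$$

**Proof.** Put
$$h(v)=\frac1{2\pi i}\int_{\operatorname{Re}j=j_0}e^{-jv+Tj^2/2}G(j)\,dj,\qquad E(v)=\frac{\min(e^{-\alpha v},e^{-\beta v})}{\beta-\alpha}.$$
The function $h$ is real and does not depend on $j_0\in[\alpha_0,\beta_0]$. It satisfies
$$|h(v)|\le C'T^{-1/2}e^{Tj_0^2/2-j_0v}.\tag{A.1}$$
The convolution $Q=h*E$ has the required transform, so only its sign is in question.

For $v\in[T\alpha_0,T\beta_0]$, choose $j_0=v/T$. With $Z$ a standard Gaussian variable and $T$ large,
$$h(v)=\gamma_T(v)\,\mathrm E\,G(j_0+iZ/\sqrt T)\ge\gamma_T(v)/(2C).$$
In $Q(v)=\int h(v')E(v-v')\,dv'$, the interval $v'\in[T\beta,T\beta+1]$ therefore contributes at least
$$c\,T^{-1/2}e^{-T\beta^2/2}E(v-T\beta).$$
For $v'>T\beta_0$, use (A.1) with $j_0=\beta_0$, together with $E(v-v')\le E(v-T\beta)e^{\beta(v'-T\beta)}$. This range contributes in absolute value at most
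$$C''T^{-1/2}e^{-T\beta^2/2}E(v-T\beta)\;e^{-T(\beta_0-\beta)^2/2},$$
which is smaller when $T$ is large, uniformly in $v$. In the same way, the interval $[T\alpha-1,T\alpha]$ outweighs the range $v'<T\alpha_0$. All other contributions are positive. ∎

**Proof of the proposition.**

*Step 1: smoothing.* Since $\Omega$ is convex and $u^{-N}$ has no zero there, $\log u$ is holomorphic on $\Omega$. The formula
$$\log u(z,t)=\tfrac12\log t+\log u(z/\sqrt t,1)$$
extends it to $\Omega'=\{|z|^2<|t|,\ t\notin(-\infty,0]\}$. The two definitions agree on $\Omega\cap\Omega'$, because they agree at real points and this set is connected.

Choose $\rho,\kappa>0$ and numbers $\rho^2+\kappa<\lambda_1<\lambda_2<\lambda<1$. Put
$$\tilde u(z,t)=u(\rho z,\;t-\kappa\,z\cdot z).$$
Let $\Omega_1=\{\operatorname{Re}t>\lambda_1|\operatorname{Re}z|^2\}$. On its closure,
$$\operatorname{Re}(t-\kappa\,z\cdot z)-\rho^2|\operatorname{Re}z|^2\ge(\lambda_1-\kappa-\rho^2)|\operatorname{Re}z|^2+\kappa|\operatorname{Im}z|^2 .$$
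So the argument of $u$ lies in $\Omega$ if $z\neq0$, and in $\Omega'$ if $z=0$ and $t\ne0$. Hence $\log\tilde u$ is holomorphic near $\overline{\Omega}_1\setminus\{0\}$.

Let $n=p+2$. Cauchy's estimates near the compact set where $|t|+|z|^2=1$, followed by homogeneity, give on $\Omega_1$
$$|\partial_t^n\tilde u^{-j}|\le Ce^{C|\operatorname{Im}j|}\,(|t|+|z|^2)^{-n-\operatorname{Re}j/2}.\tag{A.2}$$
Here and below, constants are uniform for $\operatorname{Re}j$ in a compact subset of $(0,\infty)$.

*Step 2: shapes of the complex powers.* By (A.2), the integral
$$g_j(a,b)=\frac1{2(2\pi)^{p+1}}\int e^{-z\cdot a+tb/2}\,(-2\partial_t)^n\tilde u^{-j}\;d\operatorname{Im}z\;d\operatorname{Im}t$$
converges absolutely and does not depend on the real parts chosen in $\Omega_1$. Letting $\operatorname{Re}t\to\infty$ shows that it vanishes for $b\le0$. Rescaling gives $g_j(ka,k^2b)=k^{j+2n-p-2}g_j(a,b)$.

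Put $f_j(\xi)=2g_j(\xi,1)$. This is holomorphic in $j$, and real for real $j$. The choice $\operatorname{Re}z=\xi/\lambda_1$, $\operatorname{Re}t=1+|\xi|^2/\lambda_1$ gives
$$|f_j|\le Ce^{C|\operatorname{Im}j|}\,\gamma_{\lambda_1}.\tag{A.3}$$
Fourier inversion, followed by $n$ integrations in $t$ from $+\infty$, yields
$$\tilde u^{-j}=M_j[f_j]\qquad\text{on }\mathcal D .$$

For $j\in J$ we have $u^{-j}=M_j[\nu_j]$ with $\nu_j\ge0$. By uniqueness of Laplace transforms,
$$f_j(\xi)=\int\gamma_\kappa(\xi-\rho\xi')\,d\nu_j(\xi')\ge c\,\gamma_{\kappa/2}(\xi)\int e^{-\rho^2|\xi'|^2/\kappa}d\nu_j .$$
By Cauchy–Schwarz, the last integral is at least a constant times $f_j(0)^2/\int f_j$. This quantity is positive and continuous on $J$. Thus $f_j\ge2c_1\gamma_{\kappa/2}$ on $J$, for some $c_1>0$.

If a real $j'$ is within $O(\varepsilon)$ of some $j\in J$, then (A.3) and Cauchy's estimate give $|f_{j'}-f_j|\le C\varepsilon\gamma_{\lambda_1}$. On a ball whose radius tends to infinity slowly as $\varepsilon\to0$, this error is at most $c_1\gamma_{\kappa/2}$. Outside that ball it is $o(\varepsilon)\gamma_{\lambda_2}$. Hence, uniformly in $\xi$ and $j'$,
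$$f_{j'}\ge c_1\gamma_{\kappa/2}-o(\varepsilon)\,\gamma_{\lambda_2}.\tag{A.4}$$

*Step 3: fixing the tails.* Put
$$\hat u=\tilde u^{\,1-\varepsilon}\,(t-\lambda|z|^2)^{\varepsilon/2}.$$
For $0<s<1$, let $K_s$ be the positive linear operator that sends the density of $\xi$ to that of $\sqrt s\,\xi+\sqrt{\lambda(1-s)}\,Z$, with $Z$ an independent standard Gaussian vector. Define
$$\mathcal T_jf=\int_0^1K_sf\;s^{(1-\varepsilon)j/2-1}(1-s)^{\varepsilon j/2-1}ds,\qquad \hat f_j=\mathcal T_jf_{(1-\varepsilon)j}.$$
In a product of two integrals of type (5), substitute $r_1=r\sqrt s$ and $r_2=r\sqrt{1-s}$. Together with (6), this gives
$$M_j[\hat f_j]=2\,M_{(1-\varepsilon)j}[f_{(1-\varepsilon)j}]\;M_{\varepsilon j}[\gamma_\lambda]=c(j)\,\hat u^{-j},\tag{A.5}$$
where $c(j)$ does not depend on $(z,t)$.

Let $\ell(\xi)=(1+|\xi|^2)^{(1-\varepsilon)/2}$. For fixed $c\in(0,\lambda)$ we have $K_s\gamma_c=\gamma_{\lambda-s(\lambda-c)}$. The ratio of this density to $\gamma_\lambda$ lies between $e^{-Cs|\xi|^2}$ and $Ce^{-s|\xi|^2/C}$. For real $j$, it follows that
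$$C^{-1}\gamma_\lambda\,\ell^{-j}\le\mathcal T_j\gamma_c\le C\varepsilon^{-1}\gamma_\lambda\,\ell^{-j},\tag{A.6}$$
with $C$ independent of small $\varepsilon$. For the lower bound, keep only $s\le1/(2+2|\xi|^2)$. For the upper bound, split the integral at $s=\frac12$.

Define
$$G_\xi(j)=\hat f_j(\xi)\,\ell(\xi)^j/\gamma_\lambda(\xi).$$
By (A.4) and (A.6), $G_\xi(j)\ge c_1/C-o(1)$ for all $\xi$ and all $j\in[N-2\varepsilon,\,N+d+2\varepsilon]$. Fix $\varepsilon$ so small that this bound is positive. By (A.3) and (A.6), we also have $|G_\xi(j)|\le C_\varepsilon e^{C|\operatorname{Im}j|}$, uniformly in $\xi$.

*Step 4: the prior.* Apply Lemma 4 to every $G_\xi$, with
$$\alpha_0=N-2\varepsilon,\quad\alpha=N-\varepsilon,\quad\beta=N+d+\varepsilon,\quad\beta_0=N+d+2\varepsilon .$$
The same $T$ serves for all $\xi$, and we obtain functions $Q_\xi>0$. With $v=\log\sigma$, define
$$\Pi(d\xi,dv)=\sigma^Ne^{|\xi|^2/2}\,\gamma_\lambda(\xi)\,Q_\xi\big(v+\log\ell(\xi)\big)\,d\xi\,dv .$$
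For $\alpha<\operatorname{Re}j<\beta$, integration over $v$ gives
$$\int\sigma^{j-N}\,\Pi(d\xi,dv)=c_T(j)\,e^{|\xi|^2/2}\hat f_j(\xi)\,d\xi .$$
The right side has Gaussian tails, because $\lambda<1$. The case $j=N$ shows that $\Pi$ has finite mass, so that it can be normalized. The case $j=N+d$ gives the required moments.

By (11) and (A.5), on the line $\operatorname{Re}j=N$,
$$\int_0^\infty M_\Pi(kz,k^2t)\,k^{j-1}dk=c_T(j)\,c(j)\,\hat u(z,t)^{-j}.$$
By uniqueness of Mellin transforms, $M_\Pi$ is a function of $\hat u$ alone. By (4), the Bayes estimator of $\Pi$ is $-\nabla_z\hat u/(2\partial_t\hat u)$, which is scale invariant. Letting $\varepsilon\to0$, and then $\rho\to1$ and $\kappa\to0$, these estimators converge to $-\nabla_zu/(2\partial_tu)=\delta$, locally uniformly on $\mathcal D$. ∎
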